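# Grace Periods, Statistical Queries, and Learning from Deleted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Deletion-as-control* (Cohen, Smith, Swanberg and Vasudevan) lets a controller use a record freely until its owner asks for erasure, and keep some of what it learned afterwards. How much can it keep? We study controllers that receive $n$ i.i.d. records, all eventually deleted, on a fixed schedule with at most $w$ present at once. We take $\epsilon\le1$ and $\delta\ll1/n$, and we do not restrict running time.

Suppose the data distribution has polynomially bounded density with respect to a known distribution, as in classification with a known marginal. We prove that compliant controllers are then polynomially equivalent to $w$-wise statistical query algorithms, with the same $w$. For a known marginal, it follows that a class can be learned from polynomially many deleted records exactly when $w$ raw examples suffice to learn it weakly against every baseline.

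For parities with a fixed noise rate we find the optimal number of users for every $w$, up to a factor polynomial in $w$, the dimension $d$ and $\log(1/\delta)$. Without noise it is $2^{(d-w)/2}/\epsilon$ for $w\le d$.

Without the density bound the equivalence fails. With only two users present at a time, a compliant controller can solve a task that is exponentially hard even for statistical queries of arity $n^{\Omega(1)}$.

## 1 Introduction

A service can have billions of users over its lifetime and hold the records of only a few at any moment. If each departing user exercises the right to be forgotten, it is not clear what the service can learn from all those who have passed through.

Under exact machine unlearning it learns nothing, since its state must be that of a service that never had them. Cohen, Smith, Swanberg and Vasudevan [CSSV22] proposed a more permissive standard, *deletion-as-control*, and gave two ways to meet it while learning from deleted users. A controller can run a differentially private algorithm at a moment when all the records are present. It can also absorb each record on arrival into a pan-private algorithm. Their work does not say what the best compliant controller can do.

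Real systems lie between these two cases. Users stay for a while, their stays overlap, and the GDPR gives a controller a month to respond to a request (Art. 12(3)). Such a controller may hold raw data at every moment. It may also keep an unbounded amount of other state, and combine the two for as long as it runs.

This paper asks what that freedom is worth. For distributions of bounded density, the answer is governed by the number $w$ of users who are present together. Whatever a compliant controller learns can also be learned, with polynomial overhead, by taking users in groups of $w$ and keeping one noisy bit about each group.

### 1.1 Touchstone Examples

Three tasks illustrate our results.

**Noisy Parity.** Each user holds a uniform $z\in\{0,1\}^d$ and the value at $z$ of a secret parity, flipped with probability $\eta$. The controller must find the parity.

**Linear Function.** Each user holds a uniform $z\in\mathbb F_p^{w+1}$ and $\langle a,z\rangle$. The controller must find $a$.

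**Relay.** Each user has a hidden $m$-bit string whose parity is a secret bit. A record reveals one position of its string, and any two records reveal the difference of their strings. The controller must find the secret bit.

The *load* of a schedule is the largest number of users present at once. A *grace period* $w$ is a promise that each user stays for the next $w-1$ arrivals. Our lower bounds hold on every fixed schedule of a given load, unless we name a narrower family. Our controllers are accurate whenever the grace period is respected, and compliant always.

| Task | Lower bound on users | Upper bound on users |
|---|---|---|
| Parity, $\eta=0$ | load $w\le d$: $\Omega(2^{(d-w)/2})$ | grace period $w$: the same, times $\mathrm{poly}(d,\log\frac1\delta)$ |
| Noisy Parity | load $\frac{0.99\,d}{1-H(\eta)}$: $2^{\Omega(d)}$ | grace period $\lceil\frac d{1-H(\eta)}\rceil$: $\mathrm{poly}(d,\log\frac1\delta)$ |
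| Linear Function | load $w$: $\Omega(\sqrt p)$ | grace period $w+1$: $\mathrm{poly}(w,\log p)$ |
| Relay | disjoint groups of $m-1$, $\delta=0$: $2^{\Omega(m)}$ | grace period $2$: $O(m^4)$ |

*Figure 1. The touchstones at $\epsilon=1$, with $H$ the binary entropy. The lower bounds assume that $n\delta$ is at most a small constant.*

### 1.2 Contributions

**Characterizing compliant learning.** A $w$-wise statistical query asks for the approximate mean of a bounded function of $w$ independent records. For distributions of bounded density, we simulate the entire final state of any compliant controller, on any fixed schedule of load $w$, with polynomially many such queries (Theorem 4.1). Conversely, a grace period $w$ suffices to answer them (Theorem 3.2). In this setting, long-lived users, overlapping stays and a small positive $\delta$ save at most a polynomial. The overhead is polynomial even when $w$ is large.

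**Grace periods and weak learning.** For classification with a known marginal, the shortest workable grace period equals the number of raw examples needed for weak learning against every baseline (Theorem 5.2). This quantity is defined without reference to privacy or deletion.

**A sharp trade-off.** For noisy parities, and for any class of pairwise uncorrelated concepts, we determine the exponent of the optimal number of users as a function of $w$ (Theorem 6.1). It vanishes exactly when $w$ reaches the Shannon threshold $d/(1-H(\eta))$.

**The power of overlap.** The density assumption cannot be dropped. An unbroken chain of users, present two at a time, solves Relay, while $(m-1)$-wise statistical queries do not (Theorem 7.1).

### 1.3 Prior Work

**Pan-privacy.** A pan-private algorithm [DNPRY10, AJM20] keeps a state that protects every past record, which corresponds to load one. Cheu and Ullman [CU21] proved exponential lower bounds in that model, and Nissim and Yan [NY22] treated noiseless parities. The hybrid argument in Lemma 4.2 adapts that of [CU21]. Applying their argument to groups of $w$ would lose a factor $e^{\epsilon w}$. It would also need moments at which nobody is present, and overlapping schedules have none. We order the hybrids by deletion time and let the resulting test depend on the live records.

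**Statistical queries.** Kasiviswanathan et al. [KLNRS11] proved that locally private learning is equivalent to Kearns's statistical query model [Kea98]. Queries of higher arity are due to Blum, Kalai and Wasserman [BKW03]. Feldman and Ghazi [FG17] separated consecutive arities. For bounded densities they also reduced arity $w$ to arity one, at a cost exponential in $w$. Our simulation follows Feldman [Fel17] in improving a reference distribution until it cannot be told from the truth. The new difficulty is that the distinguishing function depends on raw records that the simulator never sees. We learn its average from its values at public points, in the spirit of private knowledge transfer [PAEGT17].

**Other limits on retention.** Raz [Raz16] showed that learning parities quickly requires large memory. Our controllers have unlimited memory. Privacy expiration [AHPSU24] protects recent records more than old ones, the reverse of our setting. Recent work on unlearning [CKNS26, KKMNS26] combines deletion with privacy for the users who remain.

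### 1.4 Paper Structure

Section 2 gives the model. Sections 3 and 4 prove the two directions of the equivalence. Sections 5, 6 and 7 treat weak learning, noisy parities and Relay. Two technical lemmas are in the appendices.

## 2 Deletion-as-control with a Grace Period

Records lie in a finite set $X$ with $|X|\ge2$. We write $\mathrm{TV}$ for total variation distance and $\approx_{\epsilon,\delta}$ for the two-sided closeness of differential privacy. Throughout, $0<\epsilon\le1$, so $\sinh\epsilon\le2\epsilon$. We put $\lambda=\tanh(\epsilon/2)$, so that $\frac{1+\lambda}{1-\lambda}=e^\epsilon$.

### 2.1 Compliance

We use the execution model of [CSSV22]. A controller $\mathsf C$ receives queries over authenticated channels. One channel, which may be any of them, belongs to the data subject $\mathsf Y$. The others belong to the environment $\mathsf E$, which alone may advance the clock by sending $\mathsf{tick}$. The controller's random tape is read once, so its future depends only on its current state and future queries. States form a countable set.

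**Definition 2.1 ([CSSV22]).** Run $\mathsf C$ with a uniform tape $R$ until it has processed the first deletion request of $\mathsf Y$. Let $s$ be its state and $q_{\mathsf E}$ the queries sent by $\mathsf E$. The controller is *$(\epsilon,\delta)$-compliant* if there is a simulator such that, for all $\mathsf E$ and $\mathsf Y$, the tape $R'\gets\mathsf{Sim}(q_{\mathsf E},R,s)$ satisfies:

1. $R'\approx_{\epsilon,\delta}R$;
2. with probability at least $1-\delta$, running $\mathsf C$ on $q_{\mathsf E}$ with tape $R'$ ends in state $s$.

We quantify over pairs for which $\mathsf Y$ eventually deletes with probability one. The original definition also covers executions that never end. Our lower bounds hold under it as well. So do our upper bounds, if the controller leaves its result in its state without announcing it.

**Lemma 2.2.** *Fix a query sequence that ends with the first deletion request of $\mathsf Y$. Let $P$ be the law of a compliant controller's state after it, and $Q$ the law when the queries of $\mathsf Y$ are removed. For every set $A$ of states,*
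$$e^{-\epsilon}Q(A)-2\delta\le P(A)\le e^\epsilon Q(A)+2\delta .$$

*Proof.* Let $\mathsf E$ and $\mathsf Y$ send this sequence and ignore all replies. Let $F$ be the set of tapes on which the fixed sequence $q_{\mathsf E}$ leads into $A$. Then $\Pr[R\in F]=Q(A)$, and condition 2 gives $|P(A)-\Pr[R'\in F]|\le\delta$. Now apply condition 1. ∎

### 2.2 Schedules, tasks and queries

**Definition 2.3.** A *schedule* $\Sigma$ is a fixed finite sequence of queries with $n$ *transient* users. Each of them uses her own channel to send $\mathsf{insert}(x_i)$, later $\mathsf{delete}$, and nothing else. She is *live* in between. The *load* is the largest number of transient users live at once. We write $M(D)$ for the law of the final state when the $x_i$ are drawn i.i.d. from $D$.

The other queries in $\Sigma$ are arbitrary but fixed. They may include ticks and the records of users who never leave. Some such restriction is needed, since an environment that reposts the deleted records would let the controller keep them all.

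A *task* is a family of distributions, each with a set of acceptable outputs. A controller solves it on $\Sigma$ if an output computed from the final state is acceptable. The required success probability is $2/3$ unless we say otherwise.

**Definition 2.4.** A workload with $n$ users has *grace period $w$* if user $t$ is the only one to insert between ticks $t-1$ and $t$, and she does not delete before tick $\min(t+w-1,n)$. The records are i.i.d. The deletion times are otherwise arbitrary and may depend on the records.

If everyone deletes as early as allowed, this is a schedule of load at most $w$. Lower bounds for load $w$ therefore apply to grace period $w$.

**Definition 2.5.** A *$w$-wise statistical query* of tolerance $\tau$ is a function $\phi:X^w\to[-1,1]$. The oracle may answer with any number within $\tau$ of $\mathbb E_{D^w}\phi$.

**Definition 2.6.** Given a known distribution $\nu$ on $X$, we call $D$ *$\Gamma$-smooth* if $D(x)\le\Gamma\nu(x)$ for all $x$.

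Every distribution of binary-labeled examples with a known marginal is $2$-smooth, whatever the labels and noise.

## 3 From Statistical Queries to Deletion-as-control

All our controllers follow one template, which extends the batch controller of [CSSV22]. A *window controller* stores a clock, a dictionary kept as a sorted list, and a *register* that is empty before the first tick.

- On $\mathsf{insert}(x)$ from a channel not in the dictionary, it stores the channel, $x$, and the number of the next tick as a stamp. It ignores other insertions.
- On $\mathsf{delete}$, it removes the channel's entry.
- At any moment, *slot $t$* holds the record of the least channel stamped $t$, or is empty.
- At tick $t\le n$, it updates the register by a randomized rule that reads $t$, the register, and slots $t-w+1,\dots,t$.
- It replies $\bot$ before tick $n$. From then on the register is frozen, and every reply is a fixed function of it.

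Call the controller *$(\epsilon,\delta)$-shielded* if the following holds for every fixed query sequence in which $\mathsf Y$ sends nothing after a deletion request: the laws of the register with and without the queries of $\mathsf Y$ are $(\epsilon,\delta)$-close. Note that removing those queries affects only one slot.

**Lemma 3.1.** *An $(\epsilon,\delta)$-shielded window controller is $(\epsilon,\delta)$-compliant.*

*Proof.* We use the coupling argument of [CSSV22]. The simulator draws a uniform tape conditioned on the run on $q_{\mathsf E}$ producing the real register value. If that event has probability zero, it draws a uniform tape.

By averaging, take $\mathsf E$ and $\mathsf Y$ deterministic. All replies before tick $n$ are $\bot$. So the queries up to that tick, or up to the deletion of $\mathsf Y$ if it comes first, form a fixed sequence. Later queries do not affect the register. Hence the real register is $(\epsilon,\delta)$-close to the register of a run without $\mathsf Y$ on a uniform tape.

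The simulator maps the latter law to the uniform tape, so post-processing gives condition 1. The real register takes a value of probability zero under the latter law with probability at most $\delta$. Otherwise the registers agree. The clocks and dictionaries always agree once $\mathsf Y$ has deleted. This gives condition 2. ∎

**Theorem 3.2.** *Suppose a task is solved with probability $p$ using $q$ adaptive $w$-wise queries of tolerance $\tau\le1$. For any $\beta\in(0,1)$, an $(\epsilon,0)$-compliant controller solves it with probability at least $p-\beta$ under grace period $w$, using $O\big(qw\log(2q/\beta)/(\epsilon\tau)^2\big)$ users.*

*Proof.* Divide the slots into consecutive *cohorts* of $w$, and give each query $\lceil2\ln(2q/\beta)/(\lambda\tau)^2\rceil$ cohorts. The register holds the algorithm's coins and a list of signs, which determine the current query $\phi$. At the last tick of a cohort $S$, append a random sign with mean $\lambda\phi(S)$, or mean zero if a slot is empty. Answer $\phi$ by the average of its signs divided by $\lambda$.

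Under grace period $w$, every cohort is complete when it is read. By Hoeffding's inequality, all answers are within tolerance except with probability $\beta$. Changing one slot changes the conditional law of one sign, by a factor of at most $e^\epsilon$. Lemma 3.1 applies. ∎

## 4 From Deletion-as-control to Statistical Queries

Our main theorem says that, for smooth distributions, the controller of Theorem 3.2 can imitate any other.

**Theorem 4.1.** *Let $\mathsf C$ be $(\epsilon,\delta)$-compliant, and let $\Sigma$ have $n$ transient users and load at most $w$. Let $\beta\in(0,1)$ and $\gamma=(\beta/2n)^2$. There is a randomized algorithm, given $\mathsf C,\Sigma,\nu$ and $\Gamma$, that makes*
$$O\big(\Gamma^3w\log|X|/\gamma^4\big)$$
*$w$-wise queries of tolerance $\gamma/(6\Gamma)$ and has the following property. For every $\Gamma$-smooth $D$ and every valid oracle, the law of its output is within total variation $\beta+4n\delta$ of $M(D)$.*

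Since the algorithm is given $\Sigma$, it sees the records of the users who never leave. The theorem thus accounts for the whole state by the surviving records and by $w$-wise statistics of the deleted ones.

### 4.1 A compliant controller contains a weak predictor

Nothing in this subsection needs smoothness. Fix $\mathsf C$ and $\Sigma$ as in the theorem, and any reference distribution $D_0$ on $X$.

**Lemma 4.2.** *For each $y\in X^{w-1}$ there is a random function $f_y:X\to[-1,1]$ with $\mathbb E_{D_0}f_y=0$ such that, simultaneously for all $D$,*
$$\mathrm{TV}(M(D),M(D_0))\le2\epsilon n\,\mathbb E_{y\sim D^{w-1}}\mathbb E_{f_y}\big|\mathbb E_Df_y\big|+4n\delta .$$

*Proof.* Number the transient users in the order in which they delete. In hybrid $i$, users $1,\dots,i$ draw from $D_0$ and the rest from $D$.

Consider the moment just after user $i$ is deleted. The transient users who have arrived are $1,\dots,i$ and at most $w-1$ live users, all numbered above $i$. Give the live users the first entries of $y$, give user $i$ the record $x$, and draw the records of $1,\dots,i-1$ from $D_0$. Let $P_{i,y,x}$ be the law of the state. Let $Q_{i,y}$ be its law with user $i$ removed. Neither depends on $D$.

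The inequalities of Lemma 2.2 survive averaging, so they hold for this pair. Let $r_{i,y,s}(x)$ be the ratio $P_{i,y,x}(s)/Q_{i,y}(s)$ clipped to $[e^{-\epsilon},e^\epsilon]$, or $1$ if the denominator is zero. Clipping changes mass at most $2\delta$ at each end, so
$$\sum_s\big|P_{i,y,x}(s)-r_{i,y,s}(x)\,Q_{i,y}(s)\big|\le4\delta .$$

In hybrids $i-1$ and $i$, all later arrivals draw from $D$. The rest of the execution therefore applies the same randomized map to the state in both. By convexity, the distance between their final states is at most
$$\tfrac12\,\mathbb E_{y\sim D^{w-1}}\,\mathbb E_{s\sim Q_{i,y}}\big|\mathbb E_Dr_{i,y,s}-\mathbb E_{D_0}r_{i,y,s}\big|+4\delta .$$
Define $f_y$ by drawing $i$ uniformly from $[n]$ and $s$ from $Q_{i,y}$, and setting
$$f_y=\frac{r_{i,y,s}-\mathbb E_{D_0}r_{i,y,s}}{2\sinh\epsilon}.$$
Summing over $i$ proves the lemma. ∎

The sign of $\mathbb E_Df_y$ depends on both $D$ and $y$, so the right side is not yet a statistical query. Squaring removes the sign.

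**Corollary 4.3.** *There is a function $g:X^w\times X\to[-1,1]$ with $\mathbb E_{x\sim D_0}g(S,x)=0$ for every $S$ such that the following holds for all $D$. The number $a(D)=\mathbb E_{D^{w+1}}g$ is nonnegative, and*
$$\mathrm{TV}(M(D),M(D_0))\le2\epsilon n\sqrt{a(D)}+4n\delta .$$

*Proof.* For $S=(y,x')$ put $g(S,x)=\mathbb E_{f_y}[f_y(x')f_y(x)]$. Then $a(D)=\mathbb E_y\mathbb E_{f_y}(\mathbb E_Df_y)^2$. Apply Jensen's inequality to Lemma 4.2. ∎

We view $g(S,\cdot)$ as a weak predictor, trained on $w$ records, of where $D$ exceeds $D_0$. It turns any non-private lower bound for $w+1$ records into a lower bound for compliant controllers.

**Corollary 4.4.** *For any family $\{D_\theta\}$ and any prior on $\theta$,*
$$\mathbb E_\theta\,\mathrm{TV}(M(D_\theta),M(D_0))\le2\epsilon n\sqrt{2\,\mathrm{TV}\big(\mathbb E_\theta D_\theta^{w+1},D_0^{w+1}\big)}+4n\delta .$$

*Proof.* Average Corollary 4.3 over $\theta$, using $|g|\le1$ and $\mathbb E_{D_0^{w+1}}g=0$. ∎

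**Example 4.5 (One more user can matter exponentially).** In the Linear Function task, let $a$ be uniform and let $D_0$ have uniform labels. The labels of $w+1$ records are uniform whenever their points are linearly independent, which fails with probability at most $1/(p-1)$. A controller that finds $a$ makes the left side of Corollary 4.4 at least $2/3-1/4$. So load $w$ forces $n=\Omega(\min\{\sqrt p/\epsilon,1/\delta\})$.

On the other hand, $w+1$ records determine $a$ with probability greater than $1/4$. One $(w+1)$-wise query of tolerance $1/4$ therefore reveals any chosen bit of $a$. By Theorem 3.2, grace period $w+1$ needs only $\mathrm{poly}(w,\log p)/\epsilon^2$ users.

### 4.2 Learning the predictor without its training data

The simulator never sees a sample $S$, so it cannot form $g(S,\cdot)$. It can evaluate the *average* predictor at a point of its choice with one $w$-wise query, and a few such values determine the rest approximately.

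**Lemma 4.6 (Probing).** *Let $\nu$ be a known distribution on a finite set $Z$, let $g:X^w\times Z\to[-1,1]$, and put $G(z)=\mathbb E_{S\sim D^w}g(S,z)$. With $r$ $w$-wise queries of tolerance $\tau$, a randomized algorithm finds $\hat G:Z\to[-1,1]$ such that*
$$\mathbb E\|\hat G-G\|_{L^1(\nu)}\le2\tau+\sqrt{8w\ln|X|/r}.$$

The proof is in Appendix A.

*Proof of Theorem 4.1.* Work in $L^2(\nu)$. Let $\mathcal K$ be the convex set of functions $h$ with $0\le h\le\Gamma$ and $\mathbb E_\nu h=1$. Write $D=h^*\nu$ with $h^*\in\mathcal K$. Set
$$T=\lceil9\Gamma/\gamma^2\rceil,\qquad \mu=\sqrt{\Gamma/T},\qquad r=\lceil72\,\Gamma^2w\ln|X|/\gamma^2\rceil .$$
Start from $h_1=1$. For $t=1,\dots,T$:

1. Take $g_t$ from Corollary 4.3 with reference $D_t=h_t\nu$.
2. Use Lemma 4.6 to estimate $G_t=\mathbb E_{S\sim D^w}g_t(S,\cdot)$ by $\hat G_t$.
3. Let $h_{t+1}$ be the projection of $h_t+\mu\hat G_t$ onto $\mathcal K$.

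Finally pick $t\in[T]$ uniformly, run $\mathsf C$ on $\Sigma$ with records drawn from $D_t$, and output its state.

Let $a_t=\mathbb E_{D^{w+1}}g_t$. Since $G_t$ has mean zero under $D_t$, we have $a_t=\langle G_t,h^*-h_t\rangle$. Projection does not increase the distance to $h^*$, so
$$\|h_{t+1}-h^*\|^2\le\|h_t-h^*\|^2-2\mu\langle\hat G_t,h^*-h_t\rangle+\mu^2 .$$
Summing, and using $\|h_1-h^*\|^2\le\Gamma$, gives
$$\frac1T\sum_t\langle\hat G_t,h^*-h_t\rangle\le\sqrt{\Gamma/T}\le\frac\gamma3 .$$

Smoothness gives $|h^*-h_t|\le\Gamma$ pointwise. Hence
$$\mathbb E\langle G_t-\hat G_t,h^*-h_t\rangle\le\Gamma\,\mathbb E\|G_t-\hat G_t\|_{L^1(\nu)}\le\frac{2\gamma}3 .$$
So $\mathbb E\,a_t\le\gamma$ for a uniform $t$. By Corollary 4.3 and Jensen's inequality, the output is within $2n\sqrt\gamma+4n\delta=\beta+4n\delta$ of $M(D)$. The number of queries is $Tr$. ∎

**Corollary 4.7.** *Consider tasks indexed by $d$, over $\Gamma$-smooth distributions, with $\Gamma$, $w$ and $\log|X|$ polynomial in $d$. The following are equivalent, where each is required for every constant failure probability.*

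1. *A $(1,o(1/n))$-compliant controller solves the task on some schedule of load at most $w$, with $n=\mathrm{poly}(d)$.*
2. *The task is solved by $\mathrm{poly}(d)$ $w$-wise queries of tolerance $1/\mathrm{poly}(d)$.*
3. *For every $\epsilon\le1$, an $(\epsilon,0)$-compliant controller solves it under grace period $w$, with $\mathrm{poly}(d)/\epsilon^2$ users.*

*Proof.* Theorem 4.1 gives $1\Rightarrow2$ and Theorem 3.2 gives $2\Rightarrow3$. For $3\Rightarrow1$, let everyone delete as early as allowed. ∎

## 5 Weak Learning and Deletion-as-control

Fix a class $\mathcal C$ of functions $c:Z\to\{\pm1\}$ and a known marginal $\pi$ on the finite set $Z$. Norms and inner products are those of $L^2(\pi)$. For a *baseline* $\psi:Z\to[-1,1]$, let $D_\psi$ be the law of $(z,\ell)$ with $z\sim\pi$ and a label $\ell\in\{\pm1\}$ of mean $\psi(z)$.

**Definition 5.1.** The class is *$(w,\alpha,\gamma)$-weakly learnable* if for every baseline $\psi$ there is a rule, mapping $w$ examples $S$ to a function $g_S:Z\to[-1,1]$, such that
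$$\mathbb E_{S\sim D_c^w}\langle g_S,c-\psi\rangle\ge\gamma\quad\text{for all }c\in\mathcal C\text{ with }\|c-\psi\|^2\ge\alpha .$$

The case $\psi=0$ is ordinary weak learning from $w$ examples. Baselines play the same role in the characterization of strong statistical query learning [Fel12].

**Theorem 5.2.** *Let $\alpha,\gamma\in(0,1]$.*

1. *Suppose an $(\epsilon,\delta)$-compliant controller learns $\mathcal C$ to error $\alpha/16$ on a schedule of load at most $w$, with $\delta\le1/(24n)$. Then $\mathcal C$ is $\big(w,\alpha,\Omega(\min\{n^{-2},\alpha^2\})\big)$-weakly learnable.*
2. *Suppose $\mathcal C$ is $(w,\alpha,\gamma)$-weakly learnable. Then an $(\epsilon,0)$-compliant controller learns it to error $3\alpha$ under grace period $w$, with $\mathrm{poly}(w,\log|Z|,1/\alpha,1/\gamma)/\epsilon^2$ users.*

*Proof.* (1) Fix $\psi$ and take $g$ from Corollary 4.3 with $D_0=D_\psi$. Let $h$ be the controller's random hypothesis when its records come from $D_\psi$. With $(z_1,\ell_1)$ the first example of $S$, define
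$$g^1_S(z)=\tfrac12\big(g(S,(z,1))-g(S,(z,-1))\big),$$
$$g^2_S(z)=\tfrac18(\ell_1-\psi(z_1))\,\mathbb E_h\big[(h-\psi)(z_1)\,(h-\psi)(z)\big].$$
Both take values in $[-1,1]$. Their expected correlations with $c-\psi$ are $a(D_c)$ and $\frac18\mathbb E_h\langle h-\psi,c-\psi\rangle^2$, and both are nonnegative.

Let $\|c-\psi\|^2\ge\alpha$. If $\mathrm{TV}(M(D_c),M(D_\psi))\ge1/3$, then $a(D_c)\ge1/(12n)^2$. Otherwise $h$ has error at most $\alpha/16$ on $c$ with probability at least $1/3$. In that event $\|h-c\|\le\frac12\|c-\psi\|$, so $\langle h-\psi,c-\psi\rangle\ge\alpha/2$. The rule $(g^1+g^2)/2$ works in both cases.

(2) By Theorem 3.2 it is enough to use $w$-wise queries. Start from $\psi=0$. In each round, estimate $\|c-\psi\|^2=\mathbb E(\ell-\psi(z))^2$ to within $\alpha$. If the estimate is at most $2\alpha$, output $\mathrm{sign}\,\psi$, whose error is at most $3\alpha$.

Otherwise apply Lemma 4.6 to the rule for $\psi$. By Markov's inequality, polynomially many queries of inverse polynomial tolerance give $\|\hat G-G\|_1\le\gamma/4$ except with probability $\gamma^2/50$. Then $\langle\hat G,c-\psi\rangle\ge\gamma/2$. Replacing $\psi$ by $\psi+\frac\gamma2\hat G$, clipped to $[-1,1]$, lowers $\|c-\psi\|^2$ by at least $\gamma^2/4$. So with probability at least $0.9$ the process stops within $4/\gamma^2$ updates. ∎

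## 6 The Exact Trade-off for Noisy Parities

Let $\mathcal C$ consist of $N=2^d\ge4$ functions $Z\to\{\pm1\}$ that are pairwise orthogonal under $\pi$. Parities are one example. Now let $D_c$ flip each label independently with a fixed probability $\eta\in[0,1/2)$. The task is to identify $c$.

Write $H_a(\eta)=\frac1{1-a}\log_2(\eta^a+(1-\eta)^a)$ for the Rényi entropy, with $H_1=H$. Define
$$\mathcal E(w)=\max_{1\le a\le2}\ \frac{a-1}a\Big(d-w\big(1-H_a(\eta)\big)\Big).$$

**Theorem 6.1.** *Let $0<\delta\le1/2$.*

1. *On any schedule of load at most $w$, an $(\epsilon,\delta)$-compliant controller needs $n=\Omega(\min\{2^{\mathcal E(w)}/\epsilon,\ 1/\delta\})$ users to identify $c$.*
2. *Under grace period $w$, some $(\epsilon,\delta)$-compliant controller identifies $c$ with $n=O_\eta\big(w^3d\sqrt{\log(1/\delta)}\cdot2^{\mathcal E(w)}/\epsilon\big)$ users.*

For $\eta=0$ we get $\mathcal E(w)=\max(d-w,0)/2$. In general $\mathcal E(w)=0$ exactly when $w\ge d/(1-H(\eta))$, and $\mathcal E(w)=\Omega(d)$ when $w$ is a constant factor below this threshold. The formula has the form of Arimoto's strong converse exponent for channel coding [Ari73], with the order capped at two.

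*Proof.* (1) Let $D_0$ have uniform labels and let $c$ be uniform. Success requires $\mathbb E_c\mathrm{TV}(M(D_c),M(D_0))\ge2/3-1/N$.

The density of $D_c$ with respect to $D_0$ is $1+(1-2\eta)\,\ell\,c(z)$, and the functions $\ell\,c(z)$ are orthonormal. Bessel's inequality gives $\sum_c(\mathbb E_{D_c}f_y)^2\le1$ for every $f_y$ of Lemma 4.2. Let $L_c$ be the density of $D_c^{w-1}$ with respect to $D_0^{w-1}$. For $1\le a\le2$,
$$
\begin{aligned}
\mathbb E_c\,\mathbb E_{y\sim D_c^{w-1}}\mathbb E_{f_y}|\mathbb E_{D_c}f_y|
&=\frac1N\,\mathbb E_{y\sim D_0^{w-1}}\mathbb E_{f_y}\sum_cL_c(y)\,|\mathbb E_{D_c}f_y|\\
&\le\frac1N\,\mathbb E_y\Big(\sum_cL_c(y)^2\Big)^{1/2}
\le\frac1N\Big(\sum_c\mathbb E_yL_c(y)^a\Big)^{1/a}.
\end{aligned}
$$
The last step uses $\|\cdot\|_2\le\|\cdot\|_a$ and Jensen's inequality. Since $\mathbb E_yL_c^a=2^{(w-1)(a-1)(1-H_a(\eta))}$, the best $a$ makes the bound at most $2^{-\mathcal E(w)}$. Lemma 4.2 now gives $5/12\le n\,(2\epsilon\,2^{-\mathcal E(w)}+4\delta)$.

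(2) For an integer $0\le k\le\eta w$, put
$$p=\binom wk\eta^k(1-\eta)^{w-k},\qquad q=\binom wk2^{-w}.$$
Appendix B shows that some such $k$ has
$$\sqrt{1+Nq}\,/\,p=O\big(w^2\,2^{\mathcal E(w)}\big).\tag{1}$$
Define $\kappa>0$ by $1-2\kappa=2^{-(1-H(\eta))}$, and let $B=1+Nq/\kappa$. Since $k\le\eta w$, we have $p/q\ge2^{w(1-H(\eta))}$. In particular $q\le(1-2\kappa)p$.

The register holds one counter per concept. Each starts at an independent discrete Gaussian with parameter $\sigma^2=16B\ln(1/\delta)/\epsilon^2$. For each complete cohort of $w$ slots, list the concepts that disagree with exactly $k$ of its labels. If the list has at most $B$ members, increment their counters.

Changing one slot moves the vector of increments by at most $\sqrt{2B}$ in Euclidean norm. For an integer shift of norm $\Delta$, discrete Gaussian noise gives $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-closeness with $\rho=\Delta^2/(2\sigma^2)$. The noise is also $\sigma$-subgaussian [BS16, CKS20]. So the controller is $(\epsilon,\delta)$-shielded, and hence compliant.

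The true concept is listed with probability $p$. Conditioned on which labels were flipped, each other concept is listed with probability $q$, by orthogonality. By Markov's inequality, the true counter is incremented with probability at least $(1-\kappa)p$. Any other is incremented with probability at most $(1-2\kappa)p$.

Take $J=\lceil C_\eta(d+\sigma\sqrt d)/p\rceil$ cohorts, for a large constant $C_\eta$. By Bernstein's inequality and the subgaussian tail, with probability $2/3$ every sampling error and every noise term is at most $\kappa pJ/5$. The true counter is then the largest. Finally $n=wJ$, and (1) gives the stated bound. ∎

## 7 Overlapping Users and Unbounded Densities

For general distributions one might still hope to simulate load $w$ with queries of somewhat larger arity, such as $w\log n$. This fails already at $w=2$.

We now define Relay. Let $m\ge3$ and $L=6m$, and let $\mathbf e$ be the first unit vector of $\mathbb F_2^L$. The unknowns are a bit $\theta$ and symmetric matrices $A=(A_1,\dots,A_m)$, each $L\times L$ over $\mathbb F_2$. To draw a record from $D_{A,\theta}$, choose independently and uniformly

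- a hidden string $b\in\mathbb F_2^m$ with $\sum_ib_i=\theta$,
- an index $j\in[m]$,
- a vector $u\in\mathbb F_2^L$ with $\langle u,\mathbf e\rangle=1$.

The record is $(j,b_j,u,v_1,\dots,v_m)$, where $v_i=A_iu+b_i\mathbf e$. It has $O(m^2)$ bits. The task is to output $\theta$. As in Blom's key distribution scheme [Blo84], symmetry lets any two records cancel the matrices:
$$\langle u,v_i'\rangle+\langle u',v_i\rangle=b_i+b_i' .\tag{2}$$

**Theorem 7.1.**

1. *An $(\epsilon,0)$-compliant controller solves Relay under grace period $2$ with $O(m^4/\epsilon^2)$ users.*
2. *No algorithm solves Relay with $2^m$ queries of arity $m-1$ and tolerance $2^{-m}$.*
3. *Suppose a schedule consists of blocks of at most $m-1$ users, each block fully deleted before the next begins. On it, an $(\epsilon,0)$-compliant controller needs $2^{\Omega(m)}$ users to solve Relay.*

### 7.1 The controller

The controller accumulates the parity of the *current* user's hidden string. At each arrival it uses (2) to restate its partial sum in terms of the newcomer's string. It keeps the sum as the displacement of a nearly uniform point on a circle, and it only ever rotates or reflects the circle. The point therefore stays nearly uniform whatever the users send. This device is related to the XOR controller of [CSSV22] and to computation with one weakly biased qubit [KL98].

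*Proof of part 1.* Let $K=16m^2$ and $\omega=\pi/(2K)$, where $\pi$ now denotes the usual constant. A *phase* is one of the $4K$ multiples of $\omega$ modulo $2\pi$. Divide the slots into *runs*, each made of $m$ *stages* of $mK$ slots. The register holds one phase for each run begun so far.

A run starts with a fresh phase $\varphi=\varphi_0$, drawn with probabilities $(1+\lambda\cos\varphi_0)/(4K)$. At tick $t$ in stage $j$, the controller takes the following steps, skipping any that needs an empty slot.

1. Unless $t$ begins the run, use (2) to compute the difference $\Delta$ of the hidden strings in slots $t-1$ and $t$. If $\Delta_j=1$, negate $\varphi$. Then add $\pi\sum_{i<j}\Delta_i$.
2. If the record in slot $t$ has index $j$, add $(-1)^{b_j}\omega$, using its revealed bit.
3. If $t$ ends the stage, subtract $\pi/2$.

*Compliance.* On a fixed query sequence the phases are independent, and each is a fixed bijective image of its initial value. Each value of a phase thus has probability between $(1-\lambda)/(4K)$ and $(1+\lambda)/(4K)$. One slot affects one run. So the controller is $(\epsilon,0)$-shielded.

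*Accuracy.* Let $K_i$ be the number of records with index $i$ in stage $i$. After step 2 in stage $j$, let $k$ be the count so far in that stage and let $b$ be the current hidden string. We claim that, modulo $2\pi$,
$$\varphi=\pm\varphi_0+\pi\sum_{i<j}b_i+(-1)^{b_j}k\omega+\xi,\qquad|\xi|\le\omega\sum_{i<j}|K_i-K|,$$
where the sign and $\xi$ depend only on the data.

Step 1 carries this identity from the previous string to the current one, because negation fixes multiples of $\pi$ and preserves $|\xi|$. Step 2 accounts for an increase in $k$. Step 3 passes to the next stage, because $(-1)^{b_j}K\omega-\pi/2\equiv\pi b_j$.

A run therefore ends with $\varphi=\pm\varphi_0+\pi\theta+\xi$. Each $K_i$ is binomial with mean $K$, so $\mathbb E|\xi|\le\omega m\sqrt K=\pi/8$, and $\mathbb E\cos\xi\ge1/2$. Also $\mathbb E\cos\varphi_0=\lambda/2$ and $\mathbb E\sin\varphi_0=0$. Hence
$$(-1)^\theta\,\mathbb E\cos\varphi=\tfrac\lambda2\,\mathbb E\cos\xi\ge\tfrac\lambda4 .$$
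The sign of the sum of $\cos\varphi$ over $O(1/\epsilon^2)$ runs gives $\theta$ with probability at least $2/3$. Each run has $16m^4$ users. ∎

### 7.2 The lower bounds

Take $A$ uniformly at random.

**Claim 7.2.** *Let $k\le m-1$. The mixture $\bar D_k=\mathbb E_AD_{A,\theta}^k$ does not depend on $\theta$. For each $\theta$ and each $\phi:X^k\to[-1,1]$, the variance of $\mathbb E_{D_{A,\theta}^k}\phi$ over $A$ is at most $2^{-4m}$.*

*Proof.* Let $i$ be the least position that is not the index of any of the $k$ records. Flip $b_i$ in all of them, and add $\mathbf e\mathbf e^{\mathsf T}$ to $A_i$. This bijection flips $\theta$ and leaves every record unchanged, which proves the first statement.

Let $\zeta$ collect the choices $(b,j,u)$ of the $k$ records, and let $\phi_\zeta(A)$ be the resulting value of $\phi$. Let $W_\zeta$ be the subgroup of tuples whose matrices annihilate all $k$ vectors $u$. The function $\phi_\zeta$ is invariant under $W_\zeta$. Its Fourier coefficient at a character $\chi$ therefore vanishes unless $\chi$ is trivial on $W_\zeta$. By Cauchy–Schwarz and Parseval, the variance is
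$$\sum_{\chi\ne1}\big(\mathbb E_\zeta\hat\phi_\zeta(\chi)\big)^2\le\max_{\chi\ne1}\Pr_\zeta[\chi\text{ is trivial on }W_\zeta].$$

Fix $\chi\ne1$. On some coordinate $i$ it equals $(-1)^{\Lambda(A_i)}$ for a nonzero linear form $\Lambda$. The matrices $zz^{\mathsf T}$ span the symmetric matrices. So $z\mapsto\Lambda(zz^{\mathsf T})$ is a nonzero function of degree at most two, and it equals one on a set $V$ of at least $2^{L-2}$ nonzero vectors. If some $z\in V$ is orthogonal to all $k$ vectors $u$, then $\chi$ is nontrivial on $W_\zeta$.

For fully uniform vectors $u$, these orthogonality events are pairwise independent and have probability $2^{-k}$ each. By Chebyshev's inequality, none occurs with probability at most $2^k/|V|$. Conditioning on $\langle u,\mathbf e\rangle=1$ in all $k$ records costs a factor $2^k$. The result is at most $2^{2k+2-L}\le2^{-4m}$. ∎

*Proof of part 2.* Fix the algorithm's coins and answer each query with its mean under $\bar D_{m-1}$. The queries and output are then independent of $(A,\theta)$. By the claim and Chebyshev's inequality, all $2^m$ answers are valid except with probability $2^{-m}$. For uniform $\theta$, the success probability is at most $1/2+2^{-m}<2/3$. ∎

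*Proof of part 3.* In hybrid $i$, draw each of the first $i$ blocks independently from the appropriate $\bar D_k$, and the rest from $D_{A,\theta}$. Consider the state just after block $i$ is deleted, with the earlier blocks drawn from the mixtures. Let $Q$ be its law when block $i$ is absent.

Remove the block's users one at a time, using Lemma 2.2 and post-processing. This shows that the law of the state, given the block's records $S$, is $r_s(S)Q(s)$ with $0\le r_s\le e^m$. Neither $r_s$ nor $Q$ depends on $(A,\theta)$. By the claim, hybrids $i-1$ and $i$ have expected distance at most $\frac12e^m2^{-2m}$.

The last hybrid does not depend on $\theta$. The success probability is therefore at most $\frac12+\frac n2(e/4)^m$. ∎

## 8 Conclusion

On smooth i.i.d. data and fixed schedules, deletion-as-control permits a controller to keep, up to polynomial factors, the average of anything it can compute from the users who are present together. The length of a grace period then decides which tasks can be learned from deleted data at polynomial cost.

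Two questions remain open. We have no characterization for distributions of unbounded density, and Theorem 7.1 shows that one must depend on the shape of the schedule as well as its load. Also, our simulation is efficient in queries but not in time. We do not know whether every efficient compliant controller yields an efficient statistical query algorithm.

## A Proof of the Probing Lemma

Let $\mathcal G$ be the convex hull of the $|X|^w$ functions $g(S,\cdot)$, so that $G\in\mathcal G$. Draw $z_1,\dots,z_r$ from $\nu$ and ask the queries $g(\cdot,z_j)$. Let $\hat G$ be any member of $\mathcal G$ that is within $\tau$ of every answer. One exists, since $G$ qualifies. Then $|\hat G(z_j)-G(z_j)|\le2\tau$ for all $j$.

Let $\sigma_1,\dots,\sigma_r$ be independent uniform signs. Symmetrization and the contraction inequality [SB14, Ch. 26] give
$$\mathbb E\sup_{G'\in\mathcal G}\Big(\|G'-G\|_{L^1(\nu)}-\frac1r\sum_j|G'(z_j)-G(z_j)|\Big)\le2\,\mathbb E\sup_{G'\in\mathcal G}\frac1r\sum_j\sigma_jG'(z_j).$$
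The supremum on the right is attained at one of the $|X|^w$ generators. It is thus a maximum of $|X|^w$ variables that are subgaussian with variance proxy $1/r$, and its expectation is at most $\sqrt{2w\ln|X|/r}$. The bound is uniform over $\mathcal G$, so it holds however the oracle chooses its answers. ∎

## B Proof of Equation (1)

If $\eta=0$, take $k=0$, so that $p=1$ and $q=2^{-w}$. Now let $\eta>0$. With binary relative entropy measured in bits, define
$$\Psi(u,\rho)=w\,\mathrm{KL}(u\|\eta)+\rho\,(d-w+wH(u)),\qquad\Phi(u)=\max_{0\le\rho\le1/2}\Psi(u,\rho).$$
The standard bounds $2^{wH(k/w)}/(w+1)\le\binom wk\le2^{wH(k/w)}$ give
$$\sqrt{1+Nq}\,/\,p\le\sqrt2\,(w+1)\,2^{\Phi(k/w)} .$$

Put $a=1/(1-\rho)$ and $u_\rho=\eta^a/(\eta^a+(1-\eta)^a)$, which is at most $\eta$. Expanding both sides shows that
$$\mathrm{KL}(u\|\eta)+\rho H(u)=(1-\rho)\,\mathrm{KL}(u\|u_\rho)+\rho H_a(\eta).$$
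So $\Psi$ is convex in $u$, and its minimum over $[0,\eta]$ is $\rho\,(d-w(1-H_a(\eta)))$. It is also affine in $\rho$. Since $\rho=(a-1)/a$, the minimax theorem gives $u^*\in[0,\eta]$ with $\Phi(u^*)=\mathcal E(w)$.

Take $k=\lfloor wu^*\rfloor$. As a function of $u$, $\Psi$ is $-(1-\rho)wH(u)$ plus an increasing affine function. Lowering $u$ from $u^*$ to $k/w$ lowers $H(u)$ by at most $H(u^*-k/w)\le\log_2(ew)/w$. Hence $\Phi(k/w)\le\mathcal E(w)+\log_2(ew)$, which proves (1). ∎
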